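# Geodesically self-concordant barriers for two-point spectral constraints on symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

The proximity functions of kernel-based primal-dual interior-point methods depend on two points of a symmetric cone only through their relative eigenvalues. We study such functions along the geodesics of the cone. For every smooth, permutation-invariant, self-concordant function of the logarithms of these eigenvalues, we prove a third-order inequality, jointly in both points, with an absolute constant. It follows that constraints of this type whose Euclidean barriers have total parameter $\nu$ admit, on a geodesic ball of radius $R$, a geodesically self-concordant barrier with parameter $\mathcal O(1+\nu+R^2)$. This order cannot be improved in the worst case.

In particular, a positive combination of $m$ Riemannian distances and squared distances between variable or fixed points can be minimized over such a ball, to within $\epsilon$ times its value at the center, in $\mathcal O((\sqrt m+R)\log\frac{m+R}{\epsilon})$ exact Newton steps. The bound is independent of rank and dimension. It covers the geometric median and total variation denoising of positive definite matrices. We also prove the conjecture of Hirai, Nieuwboer and Walter that the squared distance to a fixed positive definite matrix is 8-self-concordant.

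**MSC:** 90C51; 90C25; 17C20; 53C35

**Keywords:** Euclidean Jordan algebra; proximity function; geodesic convexity; self-concordant barrier; geometric median; worst-case iteration bound

## 1 Introduction and preliminaries

Interior-point methods (IPMs) reach accuracy $\epsilon$ in a number of Newton steps that is logarithmic in $1/\epsilon$. For linear optimization over a symmetric cone $\Omega$, this number depends on the cone only through its rank $r$ [2, 3]. Peng *et al.* [4] and Bai *et al.* [5] improved large-update IPMs by measuring proximity with a kernel function $\psi$, and Vieira [6] carried their theory to Euclidean Jordan algebras. In that setting, Choi and Lee [1] obtained the bound $\mathcal O(\sqrt r\log r\log\frac r\epsilon)$ from the family

$$\psi(t)=\frac{t^2-1}{2}+\frac{e^{p(t^{-q}-1)}-1}{pq},\qquad p,q\ge1. \tag{1}$$

With $\Psi=\operatorname{tr}\psi$, the analyses in [1, 6] rest on the inequality

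$$\Psi\big((Q_{x^{1/2}}s)^{1/2}\big)\le\tfrac12\big(\Psi(x)+\Psi(s)\big), \tag{2}$$

where $Q$ is the quadratic representation.

This inequality has a geometric meaning. For $x,y\in\Omega$, put

$$\ell(x,y):=\big(\log\lambda_1(Q_{y^{-1/2}}x),\dots,\log\lambda_r(Q_{y^{-1/2}}x)\big).$$

The cone is a Riemannian manifold with distance $d(x,y)=\|\ell(x,y)\|$. The proximity function of [1] is $F(x,\mu s^{-1})$, where $F(x,y)=\sum_i\psi(e^{\ell_i(x,y)/2})$. Inequality (2) is the midpoint inequality for $F$ on the geodesic from $(x^2,e)$ to $(e,s^{-2})$. So it expresses geodesic convexity of $F$ in *both* points. For related convexity results on matrices, see [7, 8].

Newton's method needs more than convexity: the Hessian must control the third derivative. We ask whether functions of $\ell(x,y)$ have this property too. If so, they can serve as barriers for problems that are convex along geodesics but not along straight lines. Examples are the geometric median [9] and total variation denoising [10] of positive definite matrices, which are usually treated by subgradient or proximal iterations [9–11].

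Jiang *et al.* [12] studied self-concordance along geodesics. Hirai, Nieuwboer and Walter [13] introduced the stronger notion used here and developed a path-following method for it. They proved that the squared distance to a fixed positive definite matrix is 2-self-concordant, and conjectured that it is 8-self-concordant [13, Remark 5.14]. They constructed barriers for the minimum enclosing ball of $m$ points and, in constant curvature, for the geometric median. For data of diameter $R$, these barriers have parameter of order $m(1+R^2)$. Criscitiello *et al.* [14] showed that negative curvature forces barrier parameters to grow with the diameter. In the flat geometry of symmetric matrices, Peña and Sendov [15] transferred self-concordance from separable functions to their spectral functions, up to a constant factor.

In this paper, we prove the following results.

- For every smooth permutation-invariant self-concordant $f$, the function $f(\ell(x,y))$ satisfies the self-concordance inequality jointly in $(x,y)$, up to an absolute constant and error terms that contain one Riemannian norm each (Theorem 2.1).
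- One squared distance absorbs the error terms of any number of such functions. On a ball of radius $R$, Euclidean barriers of total parameter $\nu$ therefore give a barrier with parameter $\mathcal O(1+\nu+R^2)$ (Theorem 3.1). For the epigraph formulation of the geometric median, this order is optimal on every symmetric cone other than an orthant (Theorem 3.4).
- Positively weighted sums and maxima of $m$ distances and squared distances can be minimized over such a ball in $\mathcal O((\sqrt m+R)\log\frac{m+R}\epsilon)$ Newton steps from an explicit starting point. Here $\epsilon$ is relative to the value at the center (Theorem 3.3).
- The conjecture of [13] holds on every symmetric cone (Theorem 2.2).

To our knowledge, these are the first geodesically self-concordant barriers for the epigraph of the distance on matrix cones of rank above two, and the first for the distance between two variable points. For the two distance problems treated in [13], the factor $\sqrt m(1+R)$ becomes $\sqrt m+R$. Our algorithm is a small-update method, and we count its steps in exact arithmetic. The absolute constants are explicit but large.

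Section 2 computes and estimates the covariant derivatives. Section 3 gives the barrier, the algorithm, the iteration bounds and the lower bound. We first collect the facts that we need.

Let $V$ be a Euclidean Jordan algebra of rank $r$, not necessarily simple, with identity $e$ and inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. Put $L(x)y=x\circ y$ and $Q_x=2L(x)^2-L(x^2)$, and let $\Omega$ be the interior of the cone of squares. The trilinear form $[u,v,w]:=\langle u\circ v,w\rangle$ is symmetric. A Jordan frame $c_1,\dots,c_r$ gives the Peirce decomposition

$$u=\sum_iu_ic_i+\sum_{i<j}u_{ij},\qquad u_{ij}=u_{ji}\in V_{ij}:=\{v\mid c_i\circ v=c_j\circ v=\tfrac12v\}.$$

We identify $a\in\mathbb R^r$ with $\sum_ia_ic_i$.

**Lemma 1.1** ([17, Chapter IV]) *Let $i,j,l$ be distinct and $u\in V_{ij}$.*

(i) *If $v\in V_{ij}$, then $u\circ v=\frac12\langle u,v\rangle(c_i+c_j)$.*

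(ii) *If $v\in V_{jl}$, then $u\circ v\in V_{il}$ and $\|u\circ v\|^2=\frac18\|u\|^2\|v\|^2$.*

(iii) *$L(u)$ commutes with $L(c_l)$ and annihilates the Peirce spaces whose indices avoid $i$ and $j$.*

With the metric $|u|^2=\langle Q_{x^{-1}}u,u\rangle$ at $x$, the cone $\Omega$ is a Hadamard manifold, that is, complete, simply connected and nonpositively curved. Its geodesics through $e$ are $t\mapsto\exp(tu)$. The identity component $G$ of its linear automorphism group acts transitively by isometries and preserves $\ell$. The Lie algebra of $G$ contains the operators $L(x)$ and the derivations $[L(x),L(y)]$.

We write $\operatorname{Exp}$ for the Riemannian exponential map, $\nabla^3F(w,u,u)$ for $(\nabla_w\nabla^2F)(u,u)$, and $\|u\|_F^2$ for $\nabla^2F(u,u)$. Smooth means $C^\infty$, and convexity on a manifold is geodesic convexity.

**Definition 1.1** ([13, 16]) A smooth convex function $F$ on an open convex subset $D$ of a Hadamard manifold is *self-concordant* if it tends to $+\infty$ at every boundary point of $D$ and

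$$|\nabla^3F(w,u,u)|\le2\|w\|_F\|u\|_F^2\quad\text{for all tangent vectors }u,w.$$

It is *$\alpha$-self-concordant* if $F/\alpha$ is self-concordant. A self-concordant $F$ is a *$\nu$-barrier* if $dF(u)^2\le\nu\|u\|_F^2$ for all $u$.

In Euclidean space these are the usual notions. In particular [16], a $\nu$-barrier $\varphi$ on an interval satisfies

$$(t'-t)\varphi'(t)\le\nu\quad\text{for all }t,t'\text{ in the interval}. \tag{3}$$

**Lemma 1.2** ([13, Section 3]) *Let $F$ be self-concordant on $D$ with positive definite Hessian, and let $p\in D$.*

(i) *If $\delta=\|u\|_F<1$, then $\operatorname{Exp}_p(u)\in D$. Parallel transport along this geodesic multiplies the norm $\|\cdot\|_F$ of each vector by a factor between $1-\delta$ and $(1-\delta)^{-1}$.*

(ii) *Let $\sigma(p)=\sup_{u\ne0}dF(u)/\|u\|_F$. If $\sigma(p)<1$ and $\nabla^2F(u,\cdot)=-dF$, then $p_+=\operatorname{Exp}_p(u)$ lies in $D$ and $\sigma(p_+)\le\sigma(p)^2/(1-\sigma(p))^2$.*

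## 2 Proximity functions and their covariant derivatives

A set or function of $\xi=(a,z)\in\mathbb R^r\times\mathbb R^n$ is called *symmetric* if it is invariant under permutations of the entries of $a$. Let $f$ be smooth and symmetric on an open convex symmetric set $C$. It generates the *two-point function*

$$F(x,y,z):=f(\ell(x,y),z)\quad\text{on}\quad D_f:=\{(x,y,z)\in\Omega\times\Omega\times\mathbb R^n\mid(\ell(x,y),z)\in C\}. \tag{4}$$

By Schwarz's theorem [18], a smooth symmetric function of $(\lambda,z)$ is locally a smooth function of $z$ and the power sums of $\lambda$. Hence $F$ is smooth. We call a point *regular* if the entries of $\ell(x,y)$ are distinct. Regular points are dense, so it is enough to prove differential inequalities there. For a tangent vector $u$, the symbol $|u|$ denotes the Riemannian length of its cone components; the $z$-component is not counted.

Fix a regular point and let $a=\ell(x,y)$. Choose a Jordan frame with $Q_{y^{-1/2}}x=\exp a$. There is $\gamma\in G$, for example $\gamma=Q_{y^{1/2}}\exp(L(a)/2)$, such that

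$$x=\gamma_+e,\qquad y=\gamma_-e,\qquad\gamma_\pm:=\gamma\exp(\pm L(a)/2). \tag{5}$$

This is the Nesterov-Todd scaling [2]: $\gamma^{-1}$ sends $x$ and $y$ to mutually inverse points. We write a tangent vector as

$$u=\big(\gamma_+(u^++u^-),\ \gamma_-(u^+-u^-),\ u^0\big),\qquad|u|^2=2\|u^+\|^2+2\|u^-\|^2,$$

and put $h:=(2u_1^-,\dots,2u_r^-,u^0)$. The corresponding vector for a second tangent vector $w$ is denoted by $k$.

Let $g_i=\partial f/\partial a_i$, and let $\mathbf e_i$ be the $i$th unit vector. For $a,g,h,k,\mathbf e$, a double index denotes a difference, as in $a_{ij}=a_i-a_j$. For $i\ne j$, define

$$\rho_{ij}=\frac{a_{ij}}4,\qquad\tau_{ij}=\tanh\rho_{ij},\qquad A_{ij}=\frac{g_{ij}}{\tau_{ij}},\qquad B_{ij}=g_{ij}\tau_{ij}.$$

These are functions of $\xi$, and $\partial_h$ denotes differentiation in the direction $h$.

**Proposition 2.1** *At a regular point, $dF(u)=f'[h]$ and*

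$$\nabla^2F(w,u)=f''[k,h]+\sum_{i<j}\big(A_{ij}\langle w^-_{ij},u^-_{ij}\rangle+B_{ij}\langle w^+_{ij},u^+_{ij}\rangle\big), \tag{6}$$

$$\nabla^3F(w,u,u)=f'''[k,h,h]+\sum_{i<j}P_{ij}+\sum_{i,j,l\ \mathrm{distinct}}T_{ijl}. \tag{7}$$

*The last sum is over ordered triples, and*

$$\begin{aligned}P_{ij}={}&\partial_kA_{ij}\|u^-_{ij}\|^2+\partial_kB_{ij}\|u^+_{ij}\|^2\\&+2\big(\partial_hA_{ij}-\tfrac14g_{ij}h_{ij}\big)\langle w^-_{ij},u^-_{ij}\rangle+2\big(\partial_hB_{ij}-\tfrac14g_{ij}h_{ij}\big)\langle w^+_{ij},u^+_{ij}\rangle\\&-g_{ij}(u_i^+-u_j^+)\big(\langle w^+_{ij},u^-_{ij}\rangle+\langle w^-_{ij},u^+_{ij}\rangle\big),\\[4pt]T_{ijl}={}&\frac{A_{ij}-A_{il}}{\tau_{jl}}[w^-_{jl},u^-_{ij},u^-_{il}]+\frac{B_{ij}-B_{il}}{\tau_{jl}}[w^-_{jl},u^+_{ij},u^+_{il}]\\&+2\tau_{jl}(A_{ij}-B_{il})[w^+_{jl},u^-_{ij},u^+_{il}].\end{aligned}$$

*Proof* For $v\in V_{ij}$, consider the derivation $\delta_{ij}(v):=2[L(c_i),L(v)]=-\delta_{ji}(v)$. By Lemma 1.1, it acts as follows, where $l\ne i,j$:

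$$\delta_{ij}(v)v'=\begin{cases}-\frac12(v_i'-v_j')v&\text{if }v'\text{ is diagonal},\\ \frac12\langle v,v'\rangle(c_i-c_j)&\text{if }v'\in V_{ij},\\ v\circ v'&\text{if }v'\in V_{jl},\\-v\circ v'&\text{if }v'\in V_{il}.\end{cases} \tag{8}$$

It vanishes on the other Peirce spaces. Lemma 1.1(iii), together with the rule $[\delta,L(a)]=L(\delta a)$ for derivations, gives

$$[\tfrac12L(a),L(v)]=\rho_{ij}\delta_{ij}(v),\qquad[\tfrac12L(a),\delta_{ij}(v)]=\rho_{ij}L(v). \tag{9}$$

Keep the Jordan frame fixed. Move the point (5) by replacing $\xi$ with $\xi+tk$ and $\gamma$ with $\gamma\exp(tZ)$, where

$$Z=\sum_iw_i^+L(c_i)+\sum_{i<j}\Big(\frac{L(w^+_{ij})}{\cosh\rho_{ij}}-\frac{\delta_{ij}(w^-_{ij})}{\sinh\rho_{ij}}\Big).$$

A dot denotes the derivative at $t=0$. Conjugating $Z$ by $\exp(\mp L(a)/2)$ with the help of (9), we get

$$\gamma_\pm^{-1}\dot\gamma_\pm=L(w^+\pm w^-)-(S\pm S'),\qquad S:=\sum_{i<j}\frac{\delta_{ij}(w^-_{ij})}{\tau_{ij}},\quad S':=\sum_{i<j}\tau_{ij}\delta_{ij}(w^+_{ij}).$$

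Derivations annihilate $e$, so this curve has velocity $w$.

Since the geodesics through $e$ are $\exp(tu)$, the covariant derivative of a field $v$ along a curve $x(t)$ through $e$ is $\dot v-\dot x\circ v$. By $G$-invariance, a parallel field $u$ along our curve therefore satisfies

$$\dot u^+=Su^++S'u^-,\qquad\dot u^-=Su^-+S'u^+,\qquad\dot u^0=0.$$

By (8), this implies

$$\dot h=\sum_{i<j}\Big(\frac{\langle w^-_{ij},u^-_{ij}\rangle}{\tau_{ij}}+\tau_{ij}\langle w^+_{ij},u^+_{ij}\rangle\Big)\mathbf e_{ij}, \tag{10}$$

$$\begin{aligned}\dot u^\pm_{ij}={}&-\frac{u_i^\pm-u_j^\pm}{2\tau_{ij}}w^-_{ij}-\frac{\tau_{ij}(u_i^\mp-u_j^\mp)}2w^+_{ij}\\&+\sum_{l\ne i,j}\Big(\frac{w^-_{jl}\circ u^\pm_{il}}{\tau_{jl}}+\frac{w^-_{il}\circ u^\pm_{jl}}{\tau_{il}}+\tau_{jl}\,w^+_{jl}\circ u^\mp_{il}+\tau_{il}\,w^+_{il}\circ u^\mp_{jl}\Big).\end{aligned} \tag{11}$$

Along the curve, $F=f(\xi+tk)$. This proves the formula for $dF$ at every regular point and for every representation (5). Differentiating $f'[h]$ and using (10) gives (6).

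Now differentiate $f''[h,h]+\sum_{i<j}(A_{ij}\|u^-_{ij}\|^2+B_{ij}\|u^+_{ij}\|^2)$. The derivatives of the coefficients give $f'''[k,h,h]$ and the first line of $P_{ij}$. Equation (10) and the first line of (11) give the rest of $P_{ij}$, because $\partial_h\tau_{ij}=\frac14(1-\tau_{ij}^2)h_{ij}$ implies

$$\partial_hA_{ij}-\frac{g_{ij}h_{ij}}4=\frac{\partial_hg_{ij}}{\tau_{ij}}-\frac{A_{ij}h_{ij}}{4\tau_{ij}},\qquad\partial_hB_{ij}-\frac{g_{ij}h_{ij}}4=\tau_{ij}\partial_hg_{ij}-\frac{\tau_{ij}B_{ij}h_{ij}}4. \tag{12}$$

The second line of (11) contributes the sum, over ordered triples of distinct indices, of

$$\frac{2A_{ij}}{\tau_{jl}}[w^-_{jl},u^-_{ij},u^-_{il}]+\frac{2B_{ij}}{\tau_{jl}}[w^-_{jl},u^+_{ij},u^+_{il}]+2\tau_{jl}\big(A_{ij}[w^+_{jl},u^-_{ij},u^+_{il}]+B_{ij}[w^+_{jl},u^+_{ij},u^-_{il}]\big).$$

Symmetrize the first two terms in $j,l$, and exchange $j$ and $l$ in the last one. The result is $\sum T_{ijl}$. □

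**Corollary 2.1** *If $f$ is convex, then $D_f$ and $F$ are convex. If also $f'[h]^2\le\nu f''[h,h]$ for all $h$, then $dF(u)^2\le\nu\|u\|_F^2$.*

*Proof* Monotonicity of $f'$ between $\xi$ and its image under the transposition $(i\,j)$ gives $g_{ij}a_{ij}\ge0$. So $A_{ij},B_{ij}\ge0$, and (6) yields $\nabla^2F(u,u)\ge f''[h,h]$. It remains to show that $D_f$ is convex.

Apply the last inequality to $N^{-1}\log\sum_\pi\exp(N\langle\zeta,\pi\xi\rangle)$, where $\pi$ runs over the permutations, and let $N\to\infty$. This shows that $\max_\pi\langle\zeta,\pi(\ell(x,y),z)\rangle$ is convex on the whole manifold for every $\zeta$. By separation, $D_f$ is an intersection of strict sublevel sets of such functions. □

To estimate (7), we compare $\xi$ with its transposes, which may be far away. The following global inequality makes this possible. We write $\|\cdot\|_f$ and $\|\cdot\|_f^*$ for the local norm at $\xi$ and its dual.

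**Lemma 2.1** *Let $f$ be self-concordant on an open convex set $C$ in Euclidean space, with $f''\succ0$. For $\xi,\eta\in C$, put $v=\eta-\xi$, $v^*=f'(\eta)-f'(\xi)$ and $\Delta=\langle v^*,v\rangle$. Then*

$$\|v^*-f''(\xi)v\|_f^*\le\Delta,\qquad\text{equivalently,}\qquad\|v\|_f^2+\|v^*\|_f^{*2}\le\Delta^2+2\Delta.$$

*Proof* Fix $h$ with $\|h\|_f<1$, so that $\xi+h\in C$. Subtract a linear function from $f$ so that $f'(\xi)=f''(\xi)h$. The Newton decrement at $\xi$ is then less than 1. Hence $f$ has a unique minimizer [16], and its sublevel sets are compact. Define

$$\Theta(\eta):=\langle f'(\eta),\eta-\xi-h\rangle\ge f(\eta)-f(\xi+h).$$

Then $\Theta$ also has compact sublevel sets in $C$.

Let $\eta$ be a critical point of $\Theta$, and let $\delta$ be the local norm of $\eta-\xi-h$ at $\eta$. We have $f'(\eta)=-f''(\eta)(\eta-\xi-h)$, so

$$\Theta(\eta)=-\delta^2,\qquad\Theta''(\eta)=2f''(\eta)+f'''(\eta)[\eta-\xi-h]\succeq2(1-\delta)f''(\eta).$$

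Thus every critical point with $\Theta>-1$ is a nondegenerate local minimum. The point $\xi$ is one of them.

Let $U$ be the basin of attraction of $\xi$ for the flow of $-\Theta'$. It is open. Suppose that $U$ has a boundary point in $C$. The forward trajectory of this point stays in a compact part of $\partial U\cap C$ and accumulates at a critical point $\eta^*\in\partial U$. Since $\Theta(\eta^*)\ge\Theta(\xi)>-1$, the point $\eta^*$ attracts a neighborhood of itself. This neighborhood meets $U$, so $\eta^*=\xi\in U$, a contradiction.

Therefore $U=C$ and $\Theta\ge\Theta(\xi)$ everywhere. This says that $\langle v^*+f''(\xi)h,v-h\rangle\ge-\|h\|_f^2$, or $\langle v^*-f''(\xi)v,h\rangle\le\Delta$. Taking the supremum over $h$ gives the first inequality, and squaring gives the second. □

In the next three lemmas, $f$ is symmetric and self-concordant, $f''\succ0$, and the entries of $a$ are distinct. Put

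$$b_{ij}=g_{ij}/a_{ij}>0,\qquad E_{ij}=g_{ij}a_{ij}>0.$$

The letters $I,J,K$ denote the three unordered pairs formed from three distinct indices, in any order. With such a subscript, $a,g,\rho,\tau$ denote absolute values.

**Lemma 2.2** *For every $h$, the following hold.*

(i) $|\partial_hg_{ij}-b_{ij}h_{ij}|\le2|g_{ij}|\,\|h\|_f$.

(ii) $\|\mathbf e_{ij}\|_f\le2(|g_{ij}|+\sqrt{b_{ij}})$, *and both $|\partial_hg_{ij}|$ and $b_{ij}|h_{ij}|$ are at most* $2(|g_{ij}|+\sqrt{b_{ij}})\|h\|_f$.

(iii) $|b_I-b_J|\le6\sqrt{b_Ib_JE_K}$.

*Proof* Apply Lemma 2.1 to $\xi$ and its image under $(i\,j)$. Then $v=-a_{ij}\mathbf e_{ij}$, $v^*=-g_{ij}\mathbf e_{ij}$ and $\Delta=2E_{ij}$. Since $\partial_hg_{ij}=f''[h,\mathbf e_{ij}]$, the first form of that lemma gives (i). The second form bounds $\|v\|_f$ and $\|v^*\|_f^*$ by $2(E_{ij}+\sqrt{E_{ij}})$, which gives (ii).

Assertion (iii) reads $|b_I-b_J|/a_K\le6\sqrt{b_Ib_Jb_K}$. The left side is the modulus of a second divided difference, so both sides are symmetric in the three indices. We may therefore assume $a_j>a_i>a_l$, $I=\{i,j\}$ and $J=\{i,l\}$. By (i) and (ii),

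$$|f''[\mathbf e_{ji},\mathbf e_{il}]+b_I|\le4g_I(g_J+\sqrt{b_J}),\qquad|f''[\mathbf e_{ji},\mathbf e_{il}]+b_J|\le4g_J(g_I+\sqrt{b_I}).$$

Hence $X:=|b_I-b_J|/\sqrt{b_Ib_J}$ satisfies

$$X\le8\sqrt{E_IE_J}+4(\sqrt{E_I}+\sqrt{E_J}).$$

The number $E_K=(g_I+g_J)(a_I+a_J)$ is at least $(\sqrt{E_I}+\sqrt{E_J})^2$. It is also at least $(b_I+b_J)a_Ia_J\ge X\sqrt{E_IE_J}$. Thus $X^2\le8E_K+4X\sqrt{E_K}$, and so $X\le6\sqrt{E_K}$. □

The even function $\omega(t)=t\coth t$ satisfies $\omega(0)=1$, $\omega(1)<\frac43$, and $0\le\omega'\le1$ on $[0,\infty)$. For each pair, with the indices omitted,

$$A=4b\,\omega(\rho),\quad E=4B\,\omega(\rho),\quad B=\tau^2A,\quad B\le|g|=\sqrt{AB}\le A,\quad4b\le A\le4b+|g|. \tag{13}$$

**Lemma 2.3** *For $\iota\in\{0,1\}$ and every $h$,*

$$\begin{aligned}|\partial_hA_{ij}-\tfrac\iota4g_{ij}h_{ij}|&\le2A_{ij}\|h\|_f+\tfrac14A_{ij}|h_{ij}|,\\|\partial_hB_{ij}-\tfrac\iota4g_{ij}h_{ij}|&\le\big(4B_{ij}+2\sqrt{B_{ij}}\big)\|h\|_f+\tfrac14B_{ij}|h_{ij}|.\end{aligned}$$

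*Proof* Assume $a_{ij}>0$, and omit the indices except on $h_{ij}$. By (12),

$$\partial_hA-\tfrac\iota4gh_{ij}=\frac{\partial_hg-bh_{ij}}\tau+\frac A4\Big((1-\iota)\tau-\big(\coth\rho-\tfrac1\rho\big)\Big)h_{ij}.$$

Both $\tau$ and $\coth\rho-1/\rho$ lie in $[0,1]$, so Lemma 2.2(i) gives the first bound.

By Lemma 2.2(ii) and (13), both $\tau|\partial_hg|$ and $\tau b|h_{ij}|$ are at most $(2B+\sqrt B)\|h\|_f$. For $\iota=1$, the second bound now follows from (12). For $\iota=0$, it follows from $\partial_hB=\tau\partial_hg+\frac{2\rho}{\sinh2\rho}\tau bh_{ij}$. □

For the coefficients of $T_{ijl}$, we use the function

$$\Pi(X,Y,Z):=\sqrt{XYZ}+\sqrt{XY}+\sqrt{XZ}+\sqrt{YZ}.$$

**Lemma 2.4** *For distinct $i,j,l$,*

$$\Big|\frac{A_{ij}-A_{il}}{\tau_{jl}}\Big|\le27\,\Pi(A_{jl},A_{ij},A_{il}),\qquad\Big|\frac{B_{ij}-B_{il}}{\tau_{jl}}\Big|\le60\,\Pi(A_{jl},B_{ij},B_{il}),$$

$$|\tau_{jl}(A_{ij}-B_{il})|\le20\,\Pi(B_{jl},A_{ij},B_{il}).$$

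*Proof* We first show that, for every ordering of the three pairs,

$$\sqrt{A_I}\le20\big(\sqrt{A_J}+\sqrt{B_K}+\sqrt{A_JB_K}\big). \tag{14}$$

Lemma 2.2(iii) implies

$$\sqrt{b_I}\le\sqrt{b_J}\,\big(1+6\sqrt{E_K}\big). \tag{15}$$

Suppose that $\rho_K\le1$. Since $|\rho_I-\rho_J|\le\rho_K$, we have

$$\omega(\rho_I)\le2\omega(\rho_J),\qquad6\sqrt{2E_K}\le20\sqrt{B_K},\qquad\rho_K\le\tfrac43\tau_K. \tag{16}$$

Then (14) follows from (13) and (15).

Suppose that $\rho_K>1$, so that $\sqrt{A_K}\le\frac43\sqrt{B_K}$. One of $b_JE_K$ and $b_KE_J$ is at most $g_Jg_K$. Hence (15), with $J$ and $K$ exchanged if necessary, gives

$$\sqrt{b_I}\le\max\{\sqrt{b_J},\sqrt{b_K}\}+6\sqrt{g_Jg_K}.$$

As $A_I\le4b_I+g_J+g_K$, we obtain $\sqrt{A_I}\le2\sqrt{A_J}+2\sqrt{A_K}+12\sqrt{A_JA_K}$. This again implies (14).

Multiply (14) by $\tau_J\sqrt{A_I}$. Also multiply (14), with $I$ and $J$ exchanged, by $\sqrt{B_J}$. Together these give

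$$\max\{\tau_JA_I,\ g_J\}\le20\,\Pi(A_I,B_J,B_K). \tag{17}$$

The third assertion follows, since its left side is at most $\max\{|\tau_{jl}|A_{ij},|g_{il}|\}$. The addition formula for $\tanh$ gives

$$\frac{B_{ij}-B_{il}}{\tau_{lj}}=g_{ij}(1-\tau_{ij}\tau_{il})+\tau_{il}A_{jl},$$

so (17) also proves the second assertion.

For the first assertion, let $K=\{j,l\}$. If $\rho_K>1$, its left side is at most $\frac43\max\{A_I,A_J\}$, and (14) bounds $A_I$ and $A_J$ by $20\,\Pi(A_I,A_J,A_K)$. If $\rho_K\le1$, choose the labels so that $b_J\le b_I$. By Lemma 2.2(iii) and (16),

$$|A_I-A_J|\le4\omega(\rho_I)|b_I-b_J|+4b_J\rho_K\le20\sqrt{A_IA_JB_K}+\tfrac43\tau_K\sqrt{A_IA_J}.$$

Division by $\tau_K$ completes the proof. □

We can now prove the third-order counterpart of (2).

**Theorem 2.1** *Let $f$ be smooth, symmetric and self-concordant, and let $F$ be its two-point function (4). Then $F$ is convex, tends to $+\infty$ at the boundary of $D_f$, and satisfies*

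$$|\nabla^3F(w,u,u)|\le150\Big(\|w\|_F\|u\|_F^2+|w|\,\|u\|_F^2+2|u|\,\|w\|_F\|u\|_F\Big). \tag{18}$$

*Proof* The first two assertions follow from Corollary 2.1 and the continuity of $\ell$. For (18), we may assume that the point is regular. We may also assume $f''\succ0$, by adding $\varepsilon\|\xi\|^2$ and letting $\varepsilon\to0$. Denote the bracket in (18) by $N$.

We have $\|h\|_f\le\|u\|_F$, $|h_{ij}|\le2|u|$ and $|u_i^+-u_j^+|\le|u|$, and likewise for $w$. By Lemma 2.3, (6) and the Cauchy-Schwarz inequality, the three lines of $P_{ij}$, summed over $i<j$, are bounded in modulus by

$$\begin{gathered}\big(4\|w\|_F+\tfrac12|w|\big)\|u\|_F^2+2|u|\,\|w\|_F\|u\|_F,\\8\|w\|_F\|u\|_F^2+5|u|\,\|w\|_F\|u\|_F,\qquad\text{and}\qquad|u|\,\|w\|_F\|u\|_F,\end{gathered}$$

respectively. The last bound uses $|g_{ij}|=\sqrt{A_{ij}B_{ij}}$. Together with $|f'''[k,h,h]|\le2\|w\|_F\|u\|_F^2$, these terms contribute at most $14N$.

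For the triples, we use the inequality

$$\sum_{i,j,l}X_{jl}Y_{ij}Z_{il}\le\|X\|\,\|Y\|\,\|Z\| \tag{19}$$

for the Frobenius norms of real matrices. The matrices with zero diagonal and entries $\sqrt{A_{ij}/2}\,\|u^-_{ij}\|$ or $\sqrt{B_{ij}/2}\,\|u^+_{ij}\|$ have norm at most $\|u\|_F$. Without the weights $A_{ij}$ and $B_{ij}$, they have norm at most $|u|$.

By Lemma 1.1(ii), each trilinear factor in $T_{ijl}$ is at most $2^{-3/2}$ times the product of the norms of its arguments. In Lemma 2.4, the arguments of $\Pi$ are exactly the weights that these three vectors carry in (6). Applying (19) to each of the four terms of $\Pi$ gives

$$\sum|T_{ijl}|\le(27+60+2\cdot20)N.$$

The total is $141N$. □

The error terms in (18) have the form of the compatibility condition in [13], which extends that of [16]. For the kernel (1), the function $\varphi(t)=\psi(e^{t/2})$ has $\varphi''>0$, and $|\varphi'''|/(\varphi'')^{3/2}\to0$ as $t\to\pm\infty$. So Theorem 2.1 applies to a multiple of the proximity function of [1], with a factor that depends only on $p$ and $q$.

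For the squared distance to a fixed point, Proposition 2.1 gives a much smaller constant. As in [13], the estimate reduces to a scalar inequality.

**Theorem 2.2** *For every symmetric cone $\Omega$ with the trace metric above and every $y\in\Omega$, the function $F(x)=d(x,y)^2$ is 8-self-concordant.*

*Proof* Here $f(a)=\|a\|^2$ and $g=2a$. Since $y$ is fixed, we can write $u^+=u^-=\bar u/2$ and $w^+=w^-=\bar w/2$. Let $H(t)=t\coth(t/2)$ and $H_{ij}=H(a_{ij})$. Then $H_{ii}=2$, and $A_{ij}+B_{ij}=4H_{ij}$ for $i\ne j$. For arbitrary indices, put

$$\Theta_{ijl}:=\frac{H_{ij}-H_{il}}{a_{jl}}\,H_{jl},$$

where the quotient means $-H'(a_{ij})$ if $j=l$. After symmetrizing in $j,l$, Proposition 2.1 gives $\sum T_{ijl}=\sum\Theta_{ijl}[\bar w_{jl},\bar u_{ij},\bar u_{il}]$ over distinct indices, and

$$P_{ij}=H'(a_{ij})(\bar w_i-\bar w_j)\|\bar u_{ij}\|^2-(H_{ij}-2)\coth(a_{ij}/2)(\bar u_i-\bar u_j)\langle\bar w_{ij},\bar u_{ij}\rangle.$$

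Set $X_{ii}=|\bar w_i|$ and $X_{ij}=\|\bar w_{ij}\|/\sqrt2$, and define $Y$ from $\bar u$ in the same way. Then, with unrestricted sums,

$$|\nabla^3F(w,u,u)|\le\sum_{i,j,l}|\Theta_{ijl}|X_{jl}Y_{ij}Y_{il},\qquad\|w\|_F^2=\sum_{i,j}H_{ij}X_{ij}^2,\quad\|u\|_F^2=\sum_{i,j}H_{ij}Y_{ij}^2.$$

The function $H$ is even, 1-Lipschitz and at least 2. On $(0,\infty)$, $H$ increases and $H(t)/t^2$ decreases. Let $t=\max\{|a_{ij}|,|a_{il}|\}$. If $|a_{jl}|\le t$, then $\Theta_{ijl}^2\le H_{jl}^2\le H_{jl}H(t)$. Otherwise $\Theta_{ijl}^2\le t^2H_{jl}^2/a_{jl}^2\le H_{jl}H(t)$. In both cases,

$$\Theta_{ijl}^2\le\tfrac12H_{jl}H_{ij}H_{il}.$$

Now (19) gives $|\nabla^3F(w,u,u)|\le\frac2{\sqrt8}\|w\|_F\|u\|_F^2$. □

## 3 Algorithm and its complexity analysis

Let $M$ be a symmetric cone, or a complete connected totally geodesic submanifold of one. This includes products of cones. After a rescaling of the irreducible factors, it also includes every symmetric space of noncompact type [20].

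A smooth map from $M$ to a symmetric cone is called *admissible* if it is 1-Lipschitz and sends affinely parametrized geodesics to affinely parametrized, possibly constant, geodesics. Examples are constant maps, inclusions, projections onto factors, $x\mapsto\gamma x$ with $\gamma\in G$, $x\mapsto x^{-1}$, and their compositions. Covariant differentiation commutes with pullback by such maps.

Given $x^0\in M$ and $R>0$, we consider the problem

$$\begin{aligned}\text{(P)}\quad\text{Minimize}\quad&c^Tz\\\text{subject to}\quad&\big(\ell(\phi_j(x),\chi_j(x)),z\big)\in C_j,\quad j=1,\dots,m,\\&d(x,x^0)<R,\qquad(x,z)\in M\times\mathbb R^n.\end{aligned}$$

Here $\phi_j,\chi_j$ are admissible maps into a symmetric cone of rank $r_j$, and $C_j\subset\mathbb R^{r_j}\times\mathbb R^n$ is the domain of a smooth symmetric $\nu_j$-barrier $f_j$. We assume that the feasible set $D$ is nonempty and contains no line with $x$ constant. Put $\nu=\sum_j\nu_j$.

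The following constraints on two points $x,y$ and a scalar $z$ are of this form.

(i) $d(x,y)<z$, with $f=-\log(z^2-\|a\|^2)$ and parameter 2.

(ii) $\exp(z)y-x\in\Omega$, with $f=-\sum_i\log(z-a_i)$ and parameter $r$.

(iii) $(\ell(x,y),z)\in C$, for any open convex symmetric set $C$ without lines. The universal barrier of $C$ is smooth and symmetric and has parameter $r+1$ [19], although it may be expensive to evaluate. This case includes the epigraph of every permutation-invariant norm of $\ell$.

Let $F_j(x,z)=f_j(\ell(\phi_j(x),\chi_j(x)),z)$ and

$$F_0(x)=d(x,x^0)^2-\log\big(R^2-d(x,x^0)^2\big).$$

With $\kappa=300^2$, define

$$\Gamma:=\kappa\sum_{j=0}^mF_j,\qquad\vartheta:=\kappa(\nu+1+2R^2),\qquad\Gamma_\mu:=\frac{c^Tz}\mu+\Gamma. \tag{20}$$

We measure the proximity of $p=(x,z)$ to the central path by $\sigma(p;\mu):=\sup_{u\ne0}d\Gamma_\mu(u)/\|u\|_\Gamma$. The algorithm is the path-following scheme of [13, 16], applied to $\Gamma$.

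> **Geodesic algorithm for (P)**
>
> **Inputs**
> An accuracy parameter $\epsilon>0$;
> the update parameter $\theta=1/(9\sqrt\vartheta)$;
> $p^0\in D$ and $\mu^0>0$ with $\sigma(p^0;\mu^0)\le1/9$.
>
> **begin**
> &emsp;$p:=p^0$; $\mu:=\mu^0$;
> &emsp;**while** $3\vartheta\mu>\epsilon$ **do**
> &emsp;&emsp;$\mu:=(1-\theta)\mu$;
> &emsp;&emsp;solve $\nabla^2\Gamma(u,\cdot)=-d\Gamma_\mu$ for $u$;
> &emsp;&emsp;$p:=\operatorname{Exp}_p(u)$;
> &emsp;**end**
> **end**

The Newton system is assembled from (6). If $a_i=a_j$, one uses the limits $A_{ij}=2f''[\mathbf e_{ij},\mathbf e_{ij}]$ and $B_{ij}=0$.

### 3.1 Self-concordance of the barrier

**Theorem 3.1** *Under the assumptions on* (P), *the function $\Gamma$ is a $\vartheta$-barrier on $D$ with positive definite Hessian, where $\vartheta=300^2(\nu+1+2R^2)$.*

*Proof* The function $F_0$ is generated by $\|a\|^2-\log(R^2-\|a\|^2)$, which is a $(1+2R^2)$-barrier on the Euclidean ball of radius $R$. By Corollary 2.1 and Theorem 2.1, $D$ is convex, and $\bar F=\sum_{j\ge0}F_j$ is convex and tends to $+\infty$ at $\partial D$. The Cauchy-Schwarz inequality gives $d\bar F(u)^2\le(\nu+1+2R^2)\|u\|_{\bar F}^2$.

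On a Hadamard manifold, the Hessian of $d(\cdot,x^0)^2$ is at least twice the metric. Hence $\sqrt2|u|\le\|u\|_{\bar F}$. The image of $u$ under $(\phi_j,\chi_j)$ has length at most $\sqrt2|u|$. Therefore (18) yields

$$|\nabla^3F_j(w,u,u)|\le300\big(\|w\|_{\bar F}\|u\|_{F_j}^2+\|u\|_{\bar F}\|w\|_{F_j}\|u\|_{F_j}\big).$$

Each term on the right is quadratic in the local norms of $F_j$. So summation over $j$ loses no factor depending on $m$:

$$|\nabla^3\bar F(w,u,u)|\le600\|w\|_{\bar F}\|u\|_{\bar F}^2.$$

Multiplication of $\bar F$ by $\kappa$ changes 600 to 2.

Finally, suppose $\|u\|_\Gamma=0$. Then $|u|=0$, so $u$ is a $z$-direction. By Euclidean self-concordance, the whole line in this direction lies in $D$. Hence $u=0$. □

### 3.2 The proximity measure under one update

**Lemma 3.1** *At the end of every iteration, $p\in D$ and $\sigma(p;\mu)\le1/9$.*

*Proof* We have $(1-\theta)\,d\Gamma_{(1-\theta)\mu}=d\Gamma_\mu-\theta\,d\Gamma$. If $\sigma(p;\mu)\le1/9$, then

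$$\sigma(p;(1-\theta)\mu)\le\frac{1/9+\theta\sqrt\vartheta}{1-\theta}\le\frac14.$$

The function $c^Tz$ has zero Hessian, so each $\Gamma_\mu$ is self-concordant. By Lemma 1.2(ii), the Newton step stays in $D$ and restores the bound $1/9$. □

**Lemma 3.2** *If $p=(x,z)\in D$ and $\sigma(p;\mu)\le1$, then $c^Tz-\inf(\mathrm P)\le3\vartheta\mu$.*

*Proof* Let $(x',z')=\operatorname{Exp}_p(u)\in D$. Put $\delta=\|u\|_\Gamma$ and $\varphi(t)=\Gamma(\operatorname{Exp}_p(tu))$. Self-concordance gives $\varphi''(t)\ge\delta^2/(1+\delta t)^2$ on $[0,1]$. With (3), we obtain

$$2\vartheta\ge\varphi'(\tfrac12)\ge\varphi'(0)+\frac{\delta^2}{2+\delta}\ge\varphi'(0)+\delta-2.$$

Hence $c^T(z-z')/\mu=\varphi'(0)-d\Gamma_\mu(u)\le\varphi'(0)+\delta\le2\vartheta+2\le3\vartheta$. □

### 3.3 Iteration bound

**Theorem 3.2** *Suppose that $\sigma(p^0;\mu^0)\le1/9$ and $0<\epsilon\le\mu^0$. The algorithm returns a feasible point of* (P) *whose value is within $\epsilon$ of the infimum after at most*

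$$\Big\lceil9\sqrt\vartheta\,\log\frac{3\vartheta\mu^0}\epsilon\Big\rceil$$

*Newton steps. Here $\sqrt\vartheta=\mathcal O(1+\sqrt\nu+R)$.*

*Proof* After $N$ steps, $\mu\le\exp(-\theta N)\mu^0$. The assertion follows from Lemmas 3.1 and 3.2. □

For problems built from distances, a starting point can be written down. Let $\mathcal J_1,\dots,\mathcal J_n$ be a partition of $\{1,\dots,m\}$, let $\beta_j>0$ and $p_j\in\{1,2\}$, and put

$$\mathcal E(x):=\sum_{i=1}^n\max_{j\in\mathcal J_i}\beta_j\,d(\phi_j(x),\chi_j(x))^{p_j}.$$

**Theorem 3.3** *Let the maps $\phi_j,\chi_j$ be admissible, and let $x^0\in M$, $R>0$ and $0<\epsilon\le\frac12$. From an explicit starting point, the algorithm finds $x$ with $d(x,x^0)<R$ and*

$$\mathcal E(x)\le\min_{d(x',x^0)\le R}\mathcal E(x')+\epsilon\,\mathcal E(x^0)$$

*in*

$$\mathcal O\Big((\sqrt m+R)\log\frac{m+R}\epsilon\Big)$$

*Newton steps. The implied constant is absolute.*

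*Proof* We may assume $\mathcal E(x^0)>0$. Take $c=(1,\dots,1)^T$. For $j\in\mathcal J_i$, let $\nu_j=2/p_j$ and

$$f_j(a,z_i)=-\log\big(z_i^{\nu_j}-\beta_j^{\nu_j}\|a\|^2\big)\quad\text{on}\quad\{z_i>\beta_j\|a\|^{p_j}\}.$$

This is the standard $\nu_j$-barrier of a second-order cone or a paraboloid. Hence $\vartheta=\mathcal O(m+R^2)$. Start from $p^0=(x^0,z^0)$, where

$$\mu^0=729\,m\,\mathcal E(x^0),\qquad z_i^0=\kappa\mu^0\sum_{j\in\mathcal J_i}\nu_j.$$

Put $q_j=(\beta_j\|a\|^{p_j}/z_i)^{\nu_j}$. At $p^0$ we have $q_j\le1/(729\kappa m)$, so $p^0\in D$.

Apply Lemma 2.1 to $f_j$ at the points $(a,z_i)$ and $(0,z_i)$. We have $f_j'(0,z_i)=(0,-\nu_j/z_i)$ and $\Delta=2q_j/(1-q_j)$. For $q_j<\frac13$, this gives $\Delta^2+2\Delta\le9q_j$. Thus

$$|dF_j(u)+\nu_ju_i^0/z_i|\le3\sqrt{q_j}\,\|u\|_{F_j}.$$

This holds first for the two-point function at regular pairs, then at all pairs by continuity, and then after pullback.

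At $p^0$, we have $dF_0=0$ and $\kappa\sum_{j\in\mathcal J_i}\nu_j/z_i^0=1/\mu^0$. Therefore

$$|d\Gamma_{\mu^0}(u)|\le3\kappa\sum_{j\ge1}\sqrt{q_j}\,\|u\|_{F_j}\le3\Big(\kappa\sum_{j\ge1}q_j\Big)^{1/2}\|u\|_\Gamma\le\tfrac19\|u\|_\Gamma.$$

Now apply Theorem 3.2 with accuracy $\epsilon\mathcal E(x^0)$. □

We mention two cases in which the ball contains a global minimizer.

(i) For the geometric median, $\mathcal E(x)=\sum_jd(x,y_j)$, and for the minimum enclosing ball, $\mathcal E(x)=\max_jd(x,y_j)$. Take $x^0=y_1$ and $R=\max_jd(y_1,y_j)$. Projection onto the closed ball does not increase any of the distances $d(x,y_j)$.

(ii) For total variation denoising on a graph, $M$ is a product of copies of $\Omega$, one for each vertex, and

$$\mathcal E(x)=\sum_id(x_i,y_i)^2+\beta\sum_{\text{edges }ij}d(x_i,x_j).$$

Take $x^0=y$ and $R=\sqrt{\mathcal E(y)}$. Here $m$ is the number of vertices and edges.

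### 3.4 A lower bound for the barrier parameter

We finally show that both terms of $\vartheta$ are needed. The principle that negative curvature forces growth with the diameter is due to [14]. We include a proof of the quadratic form of it that matches Theorem 3.1.

**Theorem 3.4** *There is an absolute constant $c_0>0$ with the following property. Let $\Omega$ be a symmetric cone that is not an orthant, let $x^0,y_1,\dots,y_m\in\Omega$, and let $R>0$. Every $\vartheta'$-barrier, in the sense of Definition 1.1, on*

$$\{(x,z)\in\Omega\times\mathbb R^m\mid d(x,x^0)<R,\ d(x,y_j)<z_j\text{ for all }j\}$$

*satisfies $\vartheta'\ge c_0(m+R^2)$.*

*Proof* Fixing $x$ gives a barrier for a translated orthant, so $\vartheta'\ge m$ [16, Proposition 2.3.6].

Since some $V_{ij}$ is nonzero, $V$ contains a copy of the real symmetric $2\times2$ matrices. Hence a totally geodesic hyperbolic plane of curvature $-\frac12$ passes through $x^0$. Fix all $z_j$ large and restrict the barrier to this plane. Rescaling the metric does not change the connection. So we obtain a $\vartheta'$-barrier $F$ on a disc of radius $R'=R/\sqrt2$ in curvature $-1$. Its Hessian is positive definite because the disc contains no complete geodesic.

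We claim that $\|u\|_F\ge\delta_0|u|$ for an absolute constant $\delta_0>0$. Let $u_1,u_2$ be orthonormal eigenvectors of the Hessian at a point $p$. Write $\|u_1\|_F=\delta$ and $\|u_2\|_F=\delta/\eta$ with $0<\eta\le1$, and suppose that $\delta$ is small.

Consider the right triangle with vertices $p$, $p_1=\operatorname{Exp}_p(u_1)$ and $p_2=\operatorname{Exp}_p(\eta u_2)$. Its hypotenuse has length at most 2, and the tangent of its angle at $p_1$ is $\tanh\eta/\sinh1\le\eta$. So the vector $\operatorname{Exp}_{p_1}^{-1}(p_2)$, transported back to $p$, has local norm at most $3\delta$. By Lemma 1.2(i), transport around the triangle changes local norms by a factor $1+\mathcal O(\delta)$.

This transport is a rotation through the area $\alpha$ of the triangle. We have $\tan\frac\alpha2=\tanh\frac12\tanh\frac\eta2$, and so $\sin\alpha\ge\eta/5$. Applying the rotation to $u_1$ gives

$$1+\frac{1-\eta^2}{25}\le\cos^2\alpha+\frac{\sin^2\alpha}{\eta^2}\le1+\mathcal O(\delta).$$

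Thus $\eta\ge\frac12$ if $\delta$ is small.

Extend $u_1,u_2$ by parallel transport along the side from $p$ to $p_1$. At both ends of this side, the Ricci identity and self-concordance give

$$|dF(u_1)|=|\nabla^3F(u_1,u_2,u_2)-\nabla^3F(u_2,u_1,u_2)|\le4\|u_1\|_F\|u_2\|_F^2=\mathcal O(\delta^3).$$

But $dF(u_1)$ increases by at least $(1-\delta)^2\delta^2$ along this side. This is impossible for small $\delta$, and the claim follows.

Let $\varphi$ be the restriction of $F$ to a diameter, parametrized by arc length on $(-R',R')$. By the claim and (3),

$$\delta_0^2R'\le\varphi'(R'/2)-\varphi'(-R'/2)\le4\vartheta'/R'.$$

Hence $\vartheta'\ge\max\{m,\delta_0^2R^2/8\}$, which proves the theorem. □
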